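# A Simpler Proof of the Convergence Rate for a Nonparametric Errors-in-Variables Estimator with Validation Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Du, Zou and Wang (2011) estimate a regression function from surrogate and validation data by two local linear fits and a trigonometric deconvolution. We give an elementary proof of their convergence rate that bounds the Fourier coefficients directly. The mean integrated squared error of the unmodified estimator can be infinite. The rate is therefore proved outside an event whose probability obeys the same bound, and unconditionally for a clipped estimator. We repair an inconsistent support assumption and add two conditions. The first is a kernel tail condition, met by the Gaussian kernel and by every admissible compactly supported kernel. The second is a logarithmic bandwidth condition, automatic when the two sample sizes are comparable.

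*Key words and phrases:* Berkson error, generated covariate, Lindeberg replacement, local linear regression, trigonometric series.

## 1. Introduction

When a covariate is expensive to measure, one often records a surrogate and learns its relation to the true covariate from a validation sample. Suppose that

$$Y=m(t)+\varepsilon \tag{1.1}$$

and that $X$ is a surrogate for $t$. We observe a primary sample $\{(Y_i,X_i)\}_{i=1}^N$ and an independent validation sample $\mathcal V=\{(t_j,X_j)\}_{j=N+1}^{N+n}$. Du, Zou and Wang (2011), hereafter DZW, calibrate $t$ on $X$ and then apply the method of Delaigle, Hall and Qiu (2006) for Berkson errors. Their main result, Theorem 2, is a convergence rate for the resulting estimator.

Theirs is the only proof we know. It expands the second local linear fit term by term to obtain a pointwise limit law (their Theorem 1), and integrates a covariance bound drawn from that expansion. It also relies on a uniform convergence theorem and on an unwritten modification of the residual process theory of Akritas and Van Keilegom (2001). One discarded remainder, the squared calibration error divided by the second bandwidth, is bounded only at an order that can exceed the claimed rate. Remainders of this kind are familiar in regression on estimated covariates; see Mammen, Rothe and Schienle (2012) and Wu et al. (2026).

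Our proof needs none of these ingredients. After one Taylor expansion, the calibration error enters each Fourier coefficient through a single functional. This functional has small variance because no validation point has much influence on it. It has small mean because it is nearly odd under a reflection, which we exploit through the replacement method of Lindeberg (1922); see also Chatterjee (2006). The estimated characteristic function is handled by a standard leave-two-out covariance calculation. The only probabilistic results quoted are the inequalities of Bernstein, Hoeffding, and Efron and Stein.

The statement in DZW cannot be proved exactly as printed, and Section 2.3 identifies every change. We control the error on an event of high probability, or clip the estimator. We also repair the support assumption and add the tail and bandwidth conditions (C9) and (C10). The pointwise limit law is neither used nor reproved.

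Section 2 gives the estimator and the result, Section 3 discusses the proof, and the Appendix contains the arguments.

## 2. Methodology

Put $U(X)=E[t\mid X]$ and $\eta=t-U(X)$. As in DZW, $U(X)$, $\eta$ and $\varepsilon$ are independent, $E\varepsilon=0$, $E\varepsilon^2<\infty$, and $t$ and $\eta$ take values in $\Omega=[-\pi,\pi]$. The density $f$ of $X$ is bounded away from zero on its support, a compact interval $I$. Write $J=U(I)$ and $U_i=U(X_i)$.

### 2.1. Estimating $E[Y\mid U(X)=z]$

This regression function is $M(z)=E\,m(z+\eta)$. Let $\widehat U$ be the local linear fit of the $t_j$ on the $X_j$, with kernel $L$ and bandwidth $b\to0$. Let $\widehat M$ be the local linear fit of the $Y_i$ on $Z_i=\widehat U(X_i)$, with kernel $K$ and bandwidth $h\to0$.

### 2.2. Estimating $m(z)$

Regard $m$ and $M$ as $2\pi$-periodic, with complex Fourier coefficients $m_l$ and $M_l$. Then $M_l=\alpha_lm_l$, where $\alpha_l=Ee^{\mathrm il\eta}$. Let $\mathcal H\subseteq J$ be a closed set such that $M=0$ on $\Omega\setminus\mathcal H$. In complex notation, the estimator (2.10) of DZW is

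$$\widehat m(z)=\sum_{|l|\le q}\frac{\widehat M_l}{\widehat\alpha_l}e^{\mathrm ilz},$$

where

$$\widehat M_l=\frac1{2\pi}\int_{\mathcal H}\widehat M(z)e^{-\mathrm ilz}dz,\qquad
\widehat\alpha_l=\frac1n\sum_je^{\mathrm il\{t_j-\widehat U(X_j)\}}.$$

**Remark 1.** DZW ask that $t$ be supported in $J$, which is impossible for an independent nondegenerate $\eta$. We take $\mathcal H\subseteq J$ as the intended identifiability condition. Their lower bounds on the densities of $t$ and $\eta$ conflict with (C8) below and are not used.

### 2.3. Main results

Conditions (C1)–(C8) are the parts we need of the conditions with the same labels in DZW.

(C1) The periodic function $m$ is Hölder of order $2+s$ for some $s>0$. In particular, $|m_l|\le C|l|^{-2-s}$ for $l\neq0$.

(C2) $U$ and $M$ have two continuous derivatives.

(C3) The density of $U(X)$ is bounded above and away from zero on $J$.

(C4) $K$ and $L$ are bounded symmetric densities, and $K$ is twice differentiable with $\int|K''|<\infty$.

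(C5) $nb\to\infty$, $Nh\to\infty$, and $\gamma_n=\{(nb)^{-1/2}+b^2\}\log^{1/2}(1/b)=o(h)$.

(C6) $N/n\to\lambda\in[0,\infty)$.

(C7) $f$ is Lipschitz on $I$.

(C8) The density of $\eta$ is continuously differentiable on $\mathbb R$.

We add two conditions.

(C9) For some $\nu>4$, $K(w)+|wK'(w)|+L(w)=O(|w|^{-\nu})$ as $|w|\to\infty$. Also, $\int w^2|K''(w)|dw<\infty$.

(C10) $Nh/\log N\to\infty$.

Condition (C9) holds for the Gaussian kernel and for all compactly supported kernels satisfying (C4). Since (C5) forces $hn^{2/5}\to\infty$, (C10) is automatic when $\lambda>0$.

**Theorem 1.** *In the setting above, assume* (C1)–(C10) *and $|\alpha_l|\ge c|l|^{-a}$ for all $l\ne0$, where $a,c>0$. Put*

$$r=q^{2a+1}(N^{-1}+h^4+b^4)+q^{-3-2s}.$$

*There is a constant $C$ such that, for all large $N$ and every $q\ge1$, the estimator $\widehat m$ is well defined on an event $\mathcal E$ with*

$$P(\mathcal E^c)\le Cr,\qquad E\Big[1_{\mathcal E}\int_\Omega(\widehat m-m)^2\Big]\le Cr. \tag{2.1}$$

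*Consequently, $\int_\Omega(\widehat m-m)^2=O_p(r)$ whenever $r\to0$. Moreover, fix $\Lambda\ge\sup|m|$, and let $\widetilde m$ be $\widehat m$ clipped to $[-\Lambda,\Lambda]$, with $\widetilde m=0$ when $\widehat m$ is undefined. Then*

$$\int_\Omega E(\widetilde m-m)^2=O(r). \tag{2.2}$$

The hypotheses of DZW give the bound on $\alpha_l$ with $a=a_1$. Their rate is

$$q^{2\beta+1}(N^{-1}+h^4+b^4)+q^{-2-s},\qquad \beta=\max(a_1,2a_1-a_2),$$

which is at least $r$. Their upper bounds on the Fourier coefficients of the error density and of $M$ are not needed.

The event $\mathcal E$ cannot be dropped. The reason is the infinite variance of local linear fits, pointed out by Seifert and Gasser (1996).

**Proposition 1.** *Under the conditions of Theorem 1, let $L$ be Gaussian and let $K$ be positive exactly on $(-1,1)$. Suppose $\mathcal H$ is a nondegenerate interval and $\operatorname{Var}\varepsilon>0$. Set $\widehat M=0$ wherever its formula reads $0/0$. Then $\int_\Omega E(\widehat m-m)^2=\infty$ for all large $N$.*

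**Remark 2.** Some conditions like (C9) and (C10) are also unavoidable. If $K$ has compact support and $Nh=o(\log N)$, the largest gaps in the design exceed the window width, and $\widehat M$ is undefined there. The example ending the Appendix shows the same failure for $L(w)\propto(1+|w|)^{-\nu}$ with $3<\nu<4$. We do not claim that the tail conditions on $K$ are necessary, and kernels violating (C9) are not covered.

## 3. Discussion

The replacement and reflection arguments are needed only for small bandwidths. If $nbh^3$ is bounded away from zero, Step 3 in the proof of Lemma 2 can stop at the second derivative, and Step 4 can be omitted (Remark 3).

They are what makes the whole range (C5) accessible. For example, $n=N$ and $h=b=N^{-3/10}$ lie in the range that DZW recommend. There the bound $\gamma_n^2/h$ on their discarded term $M_{V22}$ exceeds $N^{-2/5}$, whereas the rate calls for $N^{-1/2}$.

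## Appendix: Proofs of Theorems

Throughout, $N$ is large, and $c,C$ are positive constants that do not depend on $N,n,h,b,l$ or $q$. The index $i$ refers to primary data and $j$ to validation data. Write $\|\cdot\|$ for the $L^2(P)$ norm, $d(x)$ for the distance from $x$ to the endpoints of $I$, and

$$\rho=(N^{-1}+h^4+b^4)^{1/2},\qquad\delta=(nb)^{-1/2},\qquad\omega(u)=(1+|u|)^{3-\nu}.$$

The function $\omega$ is integrable.

We use three inequalities for independent variables.

- *Bernstein.* Centred variables bounded by $B$, with total variance at most $v$, have a sum exceeding $x$ in modulus with probability at most $2\exp\{-x^2/(2v+2Bx/3)\}$.
- *Hoeffding.* If their bounds are $B_j$, this probability is at most $2\exp\{-x^2/(2\sum B_j^2)\}$.
- *Efron–Stein.* A function of $n$ independent variables that changes by at most $B$ when any one is changed has variance at most $nB^2$.

The conditions have two immediate consequences. First, $|U'|\ge c$ on $I$. Otherwise, near a zero of $U'$, an interval of length $x$ would map into one of length $O(x^2)$, contradicting (C3). Hence $X$ is a function of $U(X)$, so $X,\eta,\varepsilon$ are independent.

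Second, $\delta^2\log n\le5\gamma_n^2$. This is clear if $n\le b^{-5}$, and otherwise follows because $x^{-1}\log x$ is eventually decreasing. Therefore

$$\delta\sqrt{\log n}+b^2=o(h). \tag{A.1}$$

We next recall the usual bounds on local linear weights (cf. Tsybakov (2009, Section 1.6)). For design points $x_1,\dots,x_k$ and a location $z$, put

$$u_i=\frac{x_i-z}h,\qquad S_p=\frac1{kh}\sum_iu_i^pK(u_i)\quad(p=0,1,2),\qquad\bar S=\frac1{kh}\sum_i\omega(u_i).$$

Call the design *regular at $z$* if $S_0S_2-S_1^2\ge c_0$ and $\bar S\le C_0$, for constants fixed in Lemma 1. The weights

$$W_i(z)=\frac{K(u_i)(S_2-S_1u_i)}{kh(S_0S_2-S_1^2)}$$

then satisfy

$$\sum_iW_i=1,\qquad\sum_iW_iu_i=0,\qquad(1+u_i^2)|W_i|\le\frac{C\omega(u_i)}{kh}. \tag{A.2}$$

In particular, $\sum(1+u_i^2)|W_i|\le C$ and $\sum W_i^2\le C/(kh)$.

The same applies to the validation design with $(L,b)$, whose weights we call $w_j(y)$. Define $\Delta(y)=\widehat U(y)-U(y)$ if that design is regular at $y$, and $\Delta(y)=0$ otherwise. At a regular point, Taylor's formula gives

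$$\Delta(y)=\sum_jw_j(y)\eta_j+O(b^2),\qquad\sum_jw_j(y)^2\le C\delta^2, \tag{A.3}$$

where the $O(b^2)$ term depends only on the design.

**Lemma 1.** *The validation design is irregular at a given $y\in I$ with probability at most $Ce^{-cnb}$. There is an event $G$, determined by $\mathcal V$ and the $X_i$, with $P(G^c)\le C/N$, on which*

(i) *the validation design is regular at every $X_k$, $1\le k\le N+n$;*

(ii) *$|\Delta(X_k)|\le h/8$ for all these $k$;*

(iii) *the design $Z_1,\dots,Z_N$ is regular at every $z\in J$.*

**Proof.** Consider an independent sample from a density bounded above and away from zero on an interval containing $z$. The expectations of $S_0,S_1,S_2,\bar S$ are bounded. The expectation of the matrix $(S_{p+p'})_{p,p'=0,1}$ dominates one of the two positive definite matrices

$$c\int_0^RK(u)(1,\pm u)^{\mathsf T}(1,\pm u)\,du,$$

where $R$ is a large constant. Choose $c_0,C_0$ so that these expectations, for both kernels, meet the regularity inequalities with room to spare. Let $\tau\le1/8$ be a small constant. By Bernstein's inequality, the four averages are within $\tau$ of their means except with probability $Ce^{-ckh}$. This proves the first assertion.

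Apply this at each $X_k$, conditionally on $X_k$; a point's own term is $O(\delta^2)$. By (A.1) and a union bound, (i) fails with probability $O(1/n)$. Hoeffding's inequality, (A.3) and (A.1) then give $\max_k|\Delta(X_k)|\le\tau h$, except with probability $O(1/n)$. Both bounds hold conditionally on any primary design.

For (iii), apply Bernstein's bound to the design $(U_i)$ on a grid of mesh $\tau h$ in $J$. By (C10), the total failure probability is $O(1/N)$. Passing from $U_i$ to $Z_i$, and from the nearest grid point to $z$, moves each $u_i$ by at most $2\tau$. The functions $u^pK(u)$ and $\omega(u)$ have slopes $O(\omega(u))$, so each average moves by $O(\tau)$. Regularity is thus preserved. ∎

**Lemma 2.** *If $|l|\le1/h$, then $\|1_G(\widehat M_l-M_l)\|\le C\rho$.*

**Proof.** *Step 1: reduction to one functional.* Put $\xi_i=Y_i-M(U_i)$. Expand $M(U_i)$ about $z$ and use $U_i=Z_i-\Delta(X_i)$. On $G$, (A.2) gives, uniformly on $J$,

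$$\widehat M(z)-M(z)=\sum_iW_i(z)\xi_i-M'(z)\sum_iW_i(z)\Delta(X_i)+O(h^2). \tag{A.4}$$

This is the usual decomposition for estimated covariates; compare Wu et al. (2026, Section 1.3). Given $\mathcal V$ and the $X_i$, the $\xi_i$ are independent and centred, with bounded variance. Since $\int_J|W_i|\le C/N$, the first sum contributes $O(N^{-1/2})$ to the norm in the lemma.

The second sum is a smooth function of five averages. Take a smooth even function $\chi$ equal to $1$ on $[-1,1]$ and $0$ outside $[-2,2]$, and put

$$\kappa(u,v)=\chi(v)K(u+v)\big(1,\ u+v,\ (u+v)^2,\ v,\ v(u+v)\big).$$

By (C9),

$$|\kappa|+|\partial_v\kappa|+(1+|u|)|\partial_u\kappa|\le\frac{C\omega(u)}{1+|u|}. \tag{A.5}$$

On $G$, the second sum equals $h\Phi(\widehat S(z))$, where

$$\widehat S(z)=\frac1{Nh}\sum_i\kappa\Big(\frac{U_i-z}h,\frac{\Delta(X_i)}h\Big),\qquad\Phi(S_0,\dots,S_4)=\frac{S_2S_3-S_1S_4}{S_0S_2-S_1^2}.$$

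With $\Pi=\operatorname{diag}(1,-1,1,-1,1)$, we have

$$\kappa(-u,-v)=\Pi\kappa(u,v),\qquad\Phi(\Pi S)=-\Phi(S). \tag{A.6}$$

On $G$, $\widehat S(z)$ stays in a fixed compact subset of $\{S_0S_2>S_1^2\}$. After multiplying by a $\Pi$-invariant cutoff, we may take $\Phi$ smooth and compactly supported on $\mathbb R^5$.

Let $g(z)=M'(z)e^{-\mathrm ilz}$. It vanishes on $J\setminus\mathcal H$ and at the endpoints of $J$, and $|g|+h|g'|\le C$. For a function $v$ on $I$, define

$$S(z;v)=\frac1h\int_I\kappa\Big(\frac{U(y)-z}h,\frac{v(y)}h\Big)f(y)\,dy,\qquad T(v)=h\int_Jg(z)\Phi(S(z;v))\,dz.$$

Given $\mathcal V$, $\widehat S(z)$ has mean $S(z;\Delta)$ and variance $O(1/(Nh))$. Hence

$$\|1_G\{2\pi(\widehat M_l-M_l)+T(\Delta)\}\|\le C\rho.$$

It remains to show that $\|T(\Delta)\|\le C\rho$. By (A.5) and Fubini's theorem,

$$|T(v)-T(\tilde v)|\le C\int_I|v-\tilde v|. \tag{A.7}$$

*Step 2: independent summands and the variance.* Put

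$$V=\sum_j\zeta_j,\qquad\zeta_j(y)=\frac{\delta^2\eta_jL((X_j-y)/b)}{\sqrt{f(X_j)f(y)}}.$$

The square root is chosen so that $f(X_j)$ cancels from the covariance.

Let $S_0,S_1$ be the validation moments at $y$, and set $e=|S_0-f(y)|+|S_1|+b$. These moments have variance $O(\delta^2)$. Their means differ from $f(y)$ and $0$ by $O(b+\omega(d(y)/b))$. Thus

$$\|e\|\le C\{\delta+b+\omega(d(y)/b)\}.$$

At a regular $y$, the weight formula shows that the coefficients of $\eta_j$ in (A.3) and in $V(y)$ differ by at most $Ce\delta^2\omega((X_j-y)/b)$. The squares of these differences sum to at most $Ce^2\delta^2$. At an irregular $y$, $\Delta(y)=0$ and $|V(y)|\le C/b$. Therefore

$$\|\Delta(y)-V(y)\|\le C\{b^2+\delta\|e\|+b^{-1}e^{-cnb}\}\le C\{b^2+\delta^2+\delta\,\omega(d(y)/b)\}.$$

Integrating over $y$ and using (A.7) and $\delta\le h$, we get $\|T(\Delta)-T(V)\|\le C\rho$.

Each summand $\zeta=\zeta_j$ satisfies

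$$\sup|\zeta|\le C\delta^2,\qquad\int_I|\zeta|\le C/n. \tag{A.8}$$

By (A.7) and the Efron–Stein inequality, $\operatorname{Var}T(V)\le C/n$. Only the mean $ET(V)$ is left.

*Step 3: replacement.* Let the $X_j^*$ be uniform on $I$, and let $\eta_j^*=\pm(|I|\operatorname{Var}\eta)^{1/2}$ with fair signs, all independent of each other and of the data. Put

$$V^*=\sum_j\zeta_j^*,\qquad\zeta_j^*(y)=\frac{\delta^2\eta_j^*L((X_j^*-y)/b)}{\sqrt{f(y)}}.$$

Then $\zeta_j^*$ satisfies (A.8) and has the same mean and covariance functions as $\zeta_j$. We claim that

$$|ET(V)-ET(V^*)|\le Ch^2. \tag{A.9}$$

We may assume that $K$ is smooth. Indeed, mollification preserves the bounds in (C4) and (C9), and (A.9) passes to the limit by dominated convergence.

Let $\zeta$ satisfy (A.8), and use dots for $\theta$-derivatives of $S=S(z;v+\theta\zeta)$. Each component of $\kappa$ has the form $k(u+v)p(v)$, where $k,k',k''$ are integrable and $p$ is smooth with compact support. Together with (A.5), this gives

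$$\sup_z|\dot S|\le\frac{C\delta^2}h,\qquad\int|\dot S|\,dz\le\frac C{nh},\qquad\int|\ddot S|\,dz\le\frac{C\delta^2}{nh^2}.$$

In the third derivative, write $k'''$ as $-h\partial_z$ applied to $k''$. This yields

$$\dddot S=Q_1+h\partial_zQ_2,\qquad\int(|Q_1|+|Q_2|)\,dz\le\frac{C\delta^4}{nh^3}.$$

Now

$$\frac{d^3}{d\theta^3}T(v+\theta\zeta)=h\int_Jg\,\big\{\Phi'''(S)[\dot S,\dot S,\dot S]+3\Phi''(S)[\dot S,\ddot S]+\Phi'(S)[\dddot S]\big\}\,dz.$$

Integrate the $Q_2$ term by parts. There are no boundary terms, and $h\partial_z\{g\Phi'(S)\}$ is bounded by (A.5). The whole expression is therefore $O(\delta^4/(nh^2))=O(h^2/n)$, uniformly in $v$ and $\theta$.

Replace the $\zeta_j$ by the $\zeta_j^*$ one at a time, expanding $T$ to second order about the sum of the other terms. The linear and quadratic terms have equal expectations, because the means and covariances agree. The $n$ remainders add up to (A.9).

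*Step 4: reflection.* Write $V^*=\Gamma/\sqrt f$, where

$$\Gamma(y)=\delta^2\sum_j\eta_j^*L((X_j^*-y)/b).$$

Fix $x\in I$ and put $d=d(x)$. Let $\Gamma_x$ be the part of this sum with $|X_j^*-x|\le d$, and define

$$S^0(x)=f(x)\int_{\mathbb R}\kappa\Big(U'(x)u,\frac{\Gamma_x(x+hu)}{h\sqrt{f(x)}}\Big)du.$$

Reflect these $X_j^*$ about $x$ and reverse their signs. This preserves the joint law and turns $\Gamma_x(x+hu)$ into $-\Gamma_x(x-hu)$. By (A.6), it turns $S^0(x)$ into $\Pi S^0(x)$. Hence

$$E\Phi(S^0(x))=0.$$

To compare $S^0(x)$ with $S(U(x);V^*)$, substitute $y=x+hu$ in the latter. By (A.5) and $|U'|\ge c$, the range $|u|>d/(2h)$ contributes $O(\omega(d/h))$ to either integral. On the remaining range, three comparisons apply.

- The density factors differ by $O(h|u|)$.
- The first arguments of $\kappa$ differ by $O(hu^2)$. They have the same sign, and both have modulus at least $c|u|$.
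- The second arguments differ in mean absolute value by $O(h|u|+\omega(d/b))$. This follows from $\delta\le h$, $\|\Gamma(y)\|\le C\delta$, and
$$\|\Gamma(y)-\Gamma_x(y)\|^2\le C\delta^2\int_{|w|\ge d/(2b)}L^2\le C\delta^2\omega(d/b)^2.$$

Using (A.5) once more,

$$E|S(U(x);V^*)-S^0(x)|\le C\{h+\omega(d/h)+\omega(d/b)\}.$$

Since $\Phi$ is Lipschitz, the substitution $z=U(x)$ gives

$$|ET(V^*)|\le Ch\int_I\{h+\omega(d(x)/h)+\omega(d(x)/b)\}\,dx\le Ch(h+b)\le C\rho.\qquad∎$$

**Remark 3.** The bounds in Step 3 also show that the second $\theta$-derivative of $T$ is $O(\delta^2/(nh))$. Replacing each $\zeta_j$ by zero, and noting that $T(0)=0$, gives $|ET(V)|\le C\delta^2/h$ directly. This is $O(h^2)$ when $nbh^3\ge c$.

**Lemma 3.** *If $1\le|l|\le1/h$, then*

$$\|1_G(\widehat\alpha_l-\alpha_l)\|\le Cl^2\rho,\qquad P\big(G\cap\{|\widehat\alpha_l|<|\alpha_l|/2\}\big)\le\frac{C\rho^2}{|\alpha_l|^2}.$$

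**Proof.** Condition on a validation design that is regular at its own points, and put $w_{jk}=w_k(X_j)$. By (A.2), $|w_{jj}|\le C\delta^2$. By (A.3),

$$t_j-\widehat U(X_j)=(1-w_{jj})\eta_j-D_j,\qquad D_j=\sum_{k\ne j}w_{jk}\eta_k+O(b^2),$$

and $D_j$ does not involve $\eta_j$.

Let $A_j$ be $e^{\mathrm il(1-w_{jj})\eta_j}$ minus its mean. Let $B_j=e^{-\mathrm ilD_j}$ and $\bar B=n^{-1}\sum_jB_j$. By (C8), the densities of $\eta$ and $(1-w_{jj})\eta$ differ by $O(\delta^2)$ in $L^1$. Hence

$$R:=\widehat\alpha_l-\alpha_l\bar B=\frac1n\sum_jA_jB_j+O(\delta^2).$$

For $j\ne k$, let $B_j^k$ be $B_j$ with $\eta_k$ set to zero. Since $A_j$ and $A_k$ are centred,

$$\big|E[A_jB_j\overline{A_kB_k}]\big|=\Big|E\big[A_j\overline{A_k}(B_j-B_j^k)\overline{(B_k-B_k^j)}\big]\Big|\le Cl^2|w_{jk}w_{kj}|.$$

These terms sum to at most $Cl^2\sum_{j,k}w_{jk}^2\le Cnl^2\delta^2\le Cn$. The diagonal terms also sum to $O(n)$. Thus $\|R\|\le C\rho$.

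On $G$ we have $|D_j|\le h/4$, so $|\bar B-1|\le1/4$. There, $|\widehat\alpha_l|<|\alpha_l|/2$ forces $|R|>|\alpha_l|/4$, and Chebyshev's inequality gives the second assertion.

Also on $G$,

$$|\bar B-1|\le|l|\,\Big|\frac1n\sum_jD_j\Big|+l^2h^2.$$

By (A.2) and regularity at $X_k$, $\sum_j|w_{jk}|\le C$. Hence $\|n^{-1}\sum_jD_j\|\le C(n^{-1/2}+b^2)$. The first assertion follows from $\widehat\alpha_l-\alpha_l=R+\alpha_l(\bar B-1)$. ∎

**Proof of Theorem 1.** If $q^{2a+1}\rho^2>1$, take $\mathcal E=\emptyset$. Assume therefore that $q^{2a+1}\rho^2\le1$. By (C8) and Bessel's inequality, $\sum l^2|\alpha_l|^2<\infty$, so $a>3/2$. Then $q^4h^4\le1$, and Lemmas 2 and 3 cover all the frequencies in $\widehat m$.

Let

$$\mathcal E=G\cap\{|\widehat\alpha_l|\ge|\alpha_l|/2\text{ for all }|l|\le q\}.$$

Lemmas 1 and 3, with $\widehat\alpha_0=\alpha_0=1$, give $P(\mathcal E^c)\le Cq^{2a+1}\rho^2$. On $\mathcal E$,

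$$\frac{\widehat M_l}{\widehat\alpha_l}-m_l=\frac{(\widehat M_l-M_l)-m_l(\widehat\alpha_l-\alpha_l)}{\widehat\alpha_l}.$$

Since $l^2|m_l|\le C$, the numerator has norm $O(\rho)$ on $G$. As in Delaigle, Hall and Qiu (2006) and DZW, Parseval's identity finishes the argument:

$$E\Big[1_{\mathcal E}\int_\Omega(\widehat m-m)^2\Big]\le C\rho^2\sum_{|l|\le q}|\alpha_l|^{-2}+2\pi\sum_{|l|>q}|m_l|^2\le Cr.$$

This proves (2.1), and Markov's inequality gives the $O_p$ statement. Clipping cannot increase the error, and the integrated squared error of $\widetilde m$ never exceeds $8\pi\Lambda^2$. Hence (2.2) follows. ∎

**Remark 4.** In their Remark 1, DZW discard the primary points that fall outside the range of the validation design. Theorem 1 also covers this version. By exchangeability, the number $N_0$ of discarded points satisfies $P(N_0\ge2k)\le2\{N/(N+n)\}^k$. Thus $\|N_0\|\le C$ and $P(N_0>\tau Nh)=O(1/N)$. Each primary kernel average changes by $O(N_0/(Nh))$, so Lemma 1(iii) and Step 1 of Lemma 2 remain valid.

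**Proof of Proposition 1.** Let $z_0$ be the left endpoint of $\mathcal H$. Let $F$ be the event that $Z_1,Z_2\in(z_0,z_0+h/2)$ and all other $Z_i$ exceed $z_0+3h$. Since Lemma 1(i)–(ii) hold with high probability given any primary design, $P(F)>0$. On $F$, ties $Z_1=Z_2$ have probability zero, because $\widehat U$ is analytic and nonconstant.

Given $\mathcal V$, the $Z_i$ are independent and identically distributed. Cut $(z_0,z_0+h/2)$ into pieces of length at most $x\le h/4$. The Cauchy–Schwarz inequality gives

$$P(F\cap\{|Z_1-Z_2|\le x\})\ge\frac xh\,P(F).$$

On this event, $W_1(z)=(Z_2-z)/(Z_2-Z_1)$ for $z_0\le z<\min(Z_1,Z_2)+h$, and $W_1=0$ elsewhere on $\mathcal H$. Hence $|\int_{\mathcal H}W_1|\ge h^2/(8x)$. Conditioning on everything except $\varepsilon_1$, we obtain

$$\int_\Omega E(\widehat m-m)^2\ge2\pi E(\widehat M_0-m_0)^2\ge\frac{\operatorname{Var}\varepsilon}{2\pi}\Big(\frac{h^2}{8x}\Big)^2\frac xh\,P(F).$$

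Let $x\to0$. ∎

**Example for Remark 2.** Take $X$ uniform on $[0,1]$, $U(x)=x-x^2/4$, $\mathcal H=J$, and $K$ compactly supported. Let $L(w)\propto(1+|w|)^{-\nu}$ with $3<\nu<4$. Choose $N=n$, $b=n^{-1/100}$ and $h=b^{\nu/2}$, so that (C5) holds.

Extend the definition of the validation moments $S_p$ to $p=3$. Given the design, the bias of $\widehat U(y)$ is exactly

$$\frac{b^2(S_1S_3-S_2^2)}{4(S_0S_2-S_1^2)}.$$

The means of $S_1$ and $S_3$ always have the same sign, and for $y\le b$ their product is at least $cb^{\nu-4}$. By Hoeffding's inequality, with probability tending to one, the fluctuations of these moments and of $\sum_jw_j\eta_j$ are $O(n^{-1/3})$ at every $X_i$.

On that event, $Z_i\ge U_i-Cb^2$ for all $i$, and $Z_i\ge cb^{\nu-2}$ whenever $X_i\le b$. Thus $\min_iZ_i\ge cb^{\nu-2}$, which is of larger order than $h$. Consequently $\widehat M$ is undefined near the left endpoint of $\mathcal H$.
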